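# The limit of accuracy of corrected diffusion approximations for moving sums of normal random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the probability that moving sums of i.i.d. normal random variables reach a constant barrier can be approximated by correcting continuous-time formulas for discrete time. The standardised barrier and the ratio $T$ of the horizon to the window length $L$ are fixed, and $L\to\infty$. For $T\le1$ the probability has an asymptotic expansion to all orders in $L^{-1/2}$. For every rational $T>1$ and every barrier, we prove that the expansion breaks down: after order $L^{-5/2}$ comes a strictly positive multiple of $L^{-3}\log L$. No approximation that is smooth in $L^{-1/2}$ can therefore have an error of smaller order. We construct an approximation which attains this lower bound, including its constant.

## 1 Introduction: Statement of the problem

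Take independent standard normal random variables $\varepsilon_1,\varepsilon_2,\ldots$ and a window length $L$, and form the standardised moving sums
$$\xi_n=L^{-1/2}(\varepsilon_{n+1}+\dots+\varepsilon_{n+L}),\qquad n=0,1,\ldots$$
We are concerned with the boundary crossing probability (BCP)
$$\mathcal P(M,h)=\Pr\Big(\max_{0\le n\le M}\xi_n\ge h\Big).$$
Throughout, $h\in\mathbb R$ and a rational $T>0$ are fixed, and $L\to\infty$ through values for which $M=TL$ is an integer. We write $\delta=L^{-1/2}$.

The limit of $\mathcal P(M,h)$ is given by an exact formula of Shepp [12]. Noonan and Zhigljavsky [10] constructed a corrected diffusion approximation by moving the barrier in Brownian formulas by a multiple of $\delta$, following Siegmund [13]. In [11] they made such a shift in Shepp's formula itself. Their approximations are much cheaper than those of Glaz and coauthors [7], and their accuracy is supported by simulation.

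For a single random walk, corrections of this kind can be continued indefinitely. See [1, 2] for the maximum, and [3, 16] for walks killed outside a half-line. We ask whether the same is true for moving sums.

By a *smooth approximation* we mean any expression $\mathcal Q(\delta)$, where $\mathcal Q$ has six continuous derivatives on some interval $[0,\delta_0]$. It may depend on $T$ and $h$ in any way. This covers every formula that depends smoothly on finitely many shifts of barriers, horizons or kernels, each shift being a polynomial in $\delta$. We prove the following.

(a) If $M\le L$, smooth approximations reach any prescribed power of $\delta$.

(b) If $M>L$, every smooth approximation has error at least $(c+o(1))L^{-3}\log L$, where $c=c(T,h)>0$.

(c) The bound in (b) is attained by a discrete-time correction of Shepp's formula.

Statement (a) is of the same nature as the half-line results above and is included for contrast. The main results are (b) and (c). They concern fixed $T$ and $h$; no uniformity in these parameters is claimed.

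As in [12], we cut the path into pieces which must stay ordered. A shift of the barrier accounts for encounters of two pieces. When $M>L$, three pieces can meet, and this produces the logarithm.

Logarithms were found earlier in expansions for a lattice walk in a quadrant by Elvey Price, Nessmann and Raschel [6], from an exact generating function. We have no such formula, and use a variational inequality to show that the coefficient is not zero. The form of our correction is borrowed from the asymptotic Bethe ansatz [15]. The constant $\mathcal E$ below is an analogue of the three-body scattering hypervolume studied in physics [17]. We also rely on limit theorems for ordered walks [4, 5].

Section 2 states the results and reformulates the problem. Section 3 constructs the correction and settles the case $M\le L$. Section 4 treats $M>L$. Three lemmas are proved in the appendices.

## 2 Boundary crossing probabilities and ordered random walks

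### 2.1 Formulation of the results

Let $\varphi$ and $\Phi$ be the standard normal density and c.d.f. Let $S(t)$ be the centred Gaussian process with covariance $\max\{0,1-|t-t'|\}$. For $T>1$, denote by $f_T(a,b)$ the non-normalised density of $(h-S(0),h-S(1))$ on the event $\{\max_{[0,T]}S<h\}$, and set
$$C_T(h)=\lim_{a,b\downarrow0}\frac{f_T(a,b)}{ab^2(a+b)} .$$
Section 4.3 shows that this limit exists and lies in $(0,\infty)$. For example,
$$C_2(h)=\tfrac12\varphi^2(h)\big[(1+h^2)\Phi(h)+h\varphi(h)\big].\tag{2.1}$$

**Theorem 1.** *Fix $h\in\mathbb R$ and a rational $T>0$, and let $M=TL$. There are coefficients $c_j=c_j(T,h)$ with the following properties as $L\to\infty$.*

*(i) If $T\le1$, then $\mathcal P(M,h)=\sum_{j<n}c_jL^{-j/2}+O(L^{-n/2})$ for every $n$.*

*(ii) If $T>1$, then*
$$\mathcal P(M,h)=\sum_{j=0}^5c_jL^{-j/2}+\big(\kappa\,C_T(h)+o(1)\big)\frac{\log L}{L^3},\tag{2.2}$$
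*where $\kappa>0.013$ is an absolute constant.*

**Corollary 1.** *For fixed $h$ and rational $T>1$, every smooth approximation satisfies*
$$\liminf_{L\to\infty}\frac{L^3}{\log L}\,\big|\mathcal P(M,h)-\mathcal Q(L^{-1/2})\big|\ge\kappa\,C_T(h)>0,$$
*and equality is attained.*

*Proof.* Compare the Taylor polynomial of $\mathcal Q$ of degree five with the sum in (2.2). If they differ, the error is at least of order $\delta^5$. If they agree, equality holds. ∎

### 2.2 Reduction to ordered random walks

Put $H=h\sqrt L$, $N=\lceil T\rceil+1$, $l=M-(N-2)L$ and $\vartheta=l/L\in(0,1]$. Define
$$X^{(i)}_t=(i-1)H-\sum_{j\le(i-1)L+t}\varepsilon_j,\qquad i=1,\dots,N .$$
Then $X_t^{(i+1)}-X_t^{(i)}=\sqrt L\,(h-\xi_{(i-1)L+t})$ and $X_L^{(i)}=X_0^{(i+1)}-H$. There is no crossing exactly when all $N$ pieces are ordered for $0\le t\le l$ and the first $N-1$ are ordered for $l\le t\le L$.

Let $\mathbb W=\{x\in\mathbb R^N:x_1<\dots<x_N\}$. Let $p_t(x,y)$ be the transition density of $N$ independent standard normal walks, killed at the exit time $\tau$ from $\mathbb W$. Its Brownian counterpart is the determinant [9]
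$$K_t(x,y)=\det\big[t^{-1/2}\varphi((x_i-y_j)/\sqrt t)\big].$$
Primes denote the same objects for $N-1$ walks. Products of kernels are compositions over $\mathbb W$, a star denotes transposition, and $p_0=K_0$ is the identity.

Write $y^-=(y_1,\dots,y_{N-1})$, $x^+=(x_2,\dots,x_N)$ and
$$\mathcal I(k,k')=\int_{x\in\mathbb W,\,x_1=0}\int_{\mathbb W}k(x,y)\,k'(y^-,x^+-H\mathbf 1)\,dy\,dx.\tag{2.3}$$
If $k'$ is the identity, this means that $y^-=x^+-H\mathbf 1$ and the inner integral is over $y_N$ only. Conditioning on the endpoints of the pieces gives
$$1-\mathcal P(M,h)=\mathcal I(p_l,p'_{L-l}).\tag{2.4}$$
Shepp's formula is (2.4) with $K$ in place of $p$.

All our kernels are invariant under common translations along $\mathbf 1$ and under $\iota x=(-x_N,\dots,-x_1)$. The substitution $(x,y)\mapsto(\iota y,\iota x)$ therefore gives
$$\mathcal I(k^*,k'^*)=\mathcal I(k,k').\tag{2.5}$$

Below, $q$ is an arbitrarily large exponent. It may change from line to line, as may the constants $C=C(q,T,h)$. *Rapid* decay means decay faster than every power.

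### 2.3 Two walks

Let $\rho_j=-\zeta(\frac12-j)/\sqrt{2\pi}$, with $\zeta$ the Riemann zeta function. Then $\rho=\rho_0$ is the usual overshoot constant, and
$$\rho\approx0.5825972,\quad\rho_1\approx0.0829346,\quad\rho_2\approx0.0101671,\quad\rho_3\approx-0.0033978.$$

**Lemma 1.** *There are real functions $\psi_k(u)=\sin(ku+\theta(k))+b(u,k)$, $u>0$, $k\in\mathbb R$, with $\theta$ and $b$ smooth and odd in $k$, such that:*

*(i) $\theta^{(j)}(k)$ and $\sup_u(1+u)^q|\partial_k^jb(u,k)|$ grow at most polynomially in $k$, for all $j$ and $q$;*

*(ii) $\int_0^\infty\varphi(u-u')\psi_k(u')\,du'=e^{-k^2/2}\psi_k(u)$;*

*(iii) $\frac2\pi\int_0^\infty e^{-k^2/2}\psi_k(u)\psi_k(u')\,dk=\varphi(u-u')$;*

*(iv) $\theta(k)=\rho k+\rho_1k^3/6+\rho_2k^5/40+\rho_3k^7/336+O(k^9)$.*

This is classical Wiener–Hopf theory; Appendix A proves it in the form we need. We write $b(u,k)=kb_1(u)+k^3b_3(u)+\cdots$.

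### 2.4 Three walks

Put $u_i(x)=(x_{i+1}-x_i)/\sqrt2$, $r_i(x)=1+x_{i+2}-x_i$ and $r=\min_ir_i$.

For three walks, the pair $(u,v)=(u_1,u_2)$ has normal steps with unit variances and correlation $-\frac12$. Let $G$ be its transition operator. Put $W=(0,\infty)^2$, $G_Wf=1_WG(1_Wf)$ and $\Delta=uv(u+v)$.

We use the following facts from [4, Theorems 1 and 3, Proposition 4]; see also [5]. The limit $V=\lim_sG_W^s\Delta$ exists and is positive on $W$. The probability of staying in $W$ for $s$ steps is asymptotic to $\mathrm{const}\cdot Vs^{-3/2}$. Conditionally on this event, the position divided by $\sqrt s$ converges weakly to the law of one step, reweighted by $1_W\Delta$.

**Lemma 2.** *Let $X_t$ be the vector of $N\ge3$ independent standard normal walks started at $z\in\mathbb W$. Let $\tau_i$ be the first time at which walks $i,i+1,i+2$ are not ordered, and let $X_s^*=\max_{t\le s}|X_t-z|$. For every $a\ge0$,*
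$$\mathbb E_z\big[(1+X^*_s)^a;\tau_i>s\big]\le C_a\,r_i(z)^3(1+s)^{(a-3)/2}.\tag{2.6}$$
*Moreover, as $s\to\infty$,*
$$s\,\mathbb E_z[u_2(X_s);\tau_1>s]\to\frac{3\sqrt3}{4\pi}\,V(u_1(z),u_2(z)).\tag{2.7}$$

The proof is in Appendix B. Now set $w=v+u/2$ and $\tilde w=w+3\rho/2$, and define
$$P=(u+\rho)(v+\rho)(u+v+2\rho)+\rho_1/4,\qquad B=\tilde w^2b_1(u)+\tfrac32b_3(u).$$
With the notation $f^\circ(u,v)=f(v,u)$, define on $W$
$$\Psi=P+B+B^\circ,\qquad\chi=\Psi-G_W\Psi .$$
The function $\Psi$ is $\Delta$ corrected for each side of $W$ separately. Thus $\chi$ measures what these corrections miss at the corner.

**Lemma 3.** *The function $\chi$ decays rapidly on $W$, and $\mathcal E:=\int_WV\chi\,du\,dv>0.002$.*

This is the source of the lower bound, and is proved in Appendix C. The constant in Theorem 1 is $\kappa=12\sqrt3\,\mathcal E/\pi$.

## 3 Discrete-time correction of Shepp's formula

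### 3.1 The corrected kernel

For $k\in\mathbb R^N$ put $k_{ab}=(k_b-k_a)/\sqrt2$. Let $I$ range over the subsets of $\{1,\dots,N-1\}$ with no two consecutive elements, and identify $i\in I$ with the pair $(i,i+1)$. Let $x^I$ be the orthogonal projection of $x$ on $\{u_i=0,\ i\in I\}$. For $x\in\mathbb W$ define
$$\Xi(x,k)=\sum_Ie^{\mathrm ik\cdot x^I}\prod_{i\in I}\mathrm i\,b(u_i(x),k_{i,i+1})\prod_{a<b,\ (a,b)\notin I}e^{\mathrm i\theta(k_{ab})},\tag{3.1}$$
$$\tilde m(x,y)=(2\pi)^{-N}\!\int\Xi(x,k)\,e^{-|k|^2/4-\mathrm ik\cdot y}\,dk=\sum_I\mu_I\big((u_i(x))_{i\in I},\,y-x^I\big).\tag{3.2}$$
By Lemma 1, each $\mu_I$ is real and decays rapidly in all its arguments. Also $\int\mu_\emptyset=1$.

For $x,y\in\mathbb W$ let $m(x,y)=\sum_\sigma\operatorname{sgn}(\sigma)\,\tilde m(x,\sigma y)$, the sum being over permutations of the coordinates. Since $|x-\sigma y|\ge|x-y|$, the kernel $m$ decays rapidly in $|x-y|$. The corrected kernel is
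$$\Pi_t=mK_{t-1}m^*\quad(t\ge1),\qquad\Pi_0=\text{identity}.$$

**Lemma 4.** *If $N\ge3$, the kernels $d=mK_1-p_1m$ and $mm^*-p_1$ are $O((r(x)+|x-y|)^{-q})$. If $N\le2$, both vanish.*

*Proof.* Fix a set $J$ of the kind above, and let $\mathbb W_J=\{u_i>0,\ i\in J\}$. Define $m_J$ by keeping only the sets $I\subset J$ and the permutations generated by the transpositions in $J$.

The product $\Theta_J(k)=\prod_{(a,b)\notin J}e^{\mathrm i\theta(k_{ab})}$ has modulus one and is invariant under these transpositions. Hence
$$m_J(x,y)=\frac{2^{|J|}}{(2\pi)^N}\int e^{\mathrm ik\cdot(x^J-y^J)-|k|^2/4}\,\Theta_J(k)\prod_{i\in J}\psi_{k_{i,i+1}}(u_i(x))\sin\big(k_{i,i+1}u_i(y)\big)\,dk .$$
The coordinates $u_i$, $i\in J$, are orthonormal. So Lemma 1(ii), (iii) and Plancherel's theorem show that both kernels vanish when $m,\mathbb W$ are replaced by $m_J,\mathbb W_J$. This settles $N\le2$.

For $N\ge3$, decay in $|x-y|$ is clear. Let $R=r(x)-1$ be large and $|x-y|\le R/20$. The set $J=\{i:x_{i+1}-x_i<R/2\}$ has no consecutive elements. In the ball of radius $R/10$ about $x$, the sets $\mathbb W$ and $\mathbb W_J$ coincide, and $m-m_J=O(R^{-q})$. Points outside this ball contribute $O(R^{-q})$ to each composition. ∎

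### 3.2 The approximation; the case $M\le L$

**Approximation 1.** *For $M=TL$, use $\mathcal P(M,h)\cong1-\mathcal I(\Pi_l,\Pi'_{L-l})$.*

**Lemma 5.** *For large $L$, Approximation 1 is the value at $\delta$ of a function which is $C^\infty$ near $0$.*

*Proof.* By antisymmetry and scaling,
$$\Pi_l(x,y)=\delta^N\iint_{\mathbb R^N\times\mathbb R^N}\tilde m(x,x')\,K_{\vartheta-\delta^2}(\delta x',\delta y')\,\tilde m(y,y')\,dx'dy'.$$
The analogous formula holds for $\Pi'_{L-l}$ if $\vartheta<1$.

In (2.3), integrate over the gaps between consecutive coordinates of $x$, the gaps of $y$, and $y_1$. If $\vartheta=1$, use only the gaps of $x$ and the last gap of $y$. Expand each $\tilde m$ by (3.2). In each resulting term, let $a$ be the vector of all arguments of the functions $\mu_I$, and multiply the other variables by $\delta$. The term becomes
$$\delta^j\int\mu(a)\,\mathcal G(\delta a,\delta^2)\,da.$$
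Here $j$ is the number of gaps in $a$, the function $\mu$ decays rapidly, and $\mathcal G$ is the integral of the Brownian determinants over the rescaled variables.

For $x,y\in\overline{\mathbb W}$ and $t$ in a compact subset of $(0,\infty)$, every derivative of $K_t(x+\alpha,y+\alpha')$ is at most $C(1+|\alpha|+|\alpha'|)^q(1+|x-y|)^{-q}$. The quantity $|x-y|+|y^--x^+|$ controls all the variables of integration. So $\mathcal G$ is smooth, with derivatives of polynomial growth, and we may differentiate under the integral any number of times. ∎

If $T\le1$ then $N=2$, and Lemma 4 gives $\Pi_t=p_t$ and $\Pi_t'=p_t'$. Approximation 1 is then exact, which proves Theorem 1(i). For every $T$, we take the $c_j$ to be its Taylor coefficients.

## 4 The error of the approximation; $M>L$

### 4.1 Decomposition of the error

Now $N\ge3$. By (2.4), we need to evaluate
$$\mathcal I(p_l,p'_{L-l})-\mathcal I(\Pi_l,\Pi'_{L-l})=\mathcal I(p_l-\Pi_l,\Pi'_{L-l})+\mathcal I(p_l,p'_{L-l}-\Pi'_{L-l}).\tag{4.1}$$
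Put
$$R_t=\Pi_{t+1}-p_1\Pi_t,\qquad Z_t=\Pi_t-p_1\Pi_{t-1}-\Pi_{t-1}p_1+p_1\Pi_{t-2}p_1 .$$
Then $R_t=dK_{t-1}m^*$ for $t\ge1$, $Z_t=dK_{t-3}d^*$ for $t\ge3$, and $Z_2=dm^*-(mm^*-p_1)p_1$.

Let $l_1=\lfloor l/2\rfloor$ and $l_2=l-l_1$. Telescoping $p_s\Pi_{l-s-s'}p_{s'}$ in both indices gives
$$p_l-\Pi_l=-\sum_{s<l_1}p_sR_{l-1-s}-\sum_{s<l_2}(p_sR_{l-1-s})^*+\sum_{s<l_1,\,s'<l_2}p_sZ_{l-s-s'}\,p_{s'}.\tag{4.2}$$

### 4.2 Bounds for the terms

For $x\in\mathbb R^n$ let $\Gamma_t(x)=t^{-n/2}(1+|x|/\sqrt t)^{-q}$. By a *weight* $\omega(y)$ we mean any one of
$$1,\qquad(1+u_j(y))/\sqrt t,\qquad(r_j(y)/\sqrt t)^3 .$$

The function $K_1$ is antisymmetric in each argument. Within bounded distance of $\mathbb W\times\mathbb W$, its derivatives are $O(e^{-|x-y|^2/4})$. If two or three consecutive coordinates of either argument lie within distance one, we may therefore divide by their differences and keep this bound. By scaling, for any two weights,
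$$K_t(x,y)\le C\omega_1(x)\,\omega_2(y)\,\Gamma_t(x-y).\tag{4.3}$$
Composition with rapidly decaying kernels preserves such bounds. Lemma 4 thus gives
$$\begin{aligned}|\Pi_t(z,y)|&\le C\omega(y)\Gamma_t(z-y),\\ |R_t(z,y)|&\le Cr(z)^{-q}\,t^{-3/2}\omega(y)\Gamma_t(z-y),\\ |Z_t(z,y)|&\le C[r(z)r(y)]^{-q}\,t^{-3}\Gamma_t(z-y).\end{aligned}\tag{4.4}$$
The Markov property at time $\lfloor t/2\rfloor$ and (2.6) give
$$p_t(x,y)=p_t(y,x)\le C\min\{1,(r(x)/\sqrt t)^3\}\,\Gamma_t(x-y).\tag{4.5}$$

For a kernel $k$, put $\hat k(z,x')=\int k(z,y)\Pi'_{L-l}(y^-,x')\,dy$. Translation invariance and the symmetry of $p_s$ yield
$$\mathcal I(p_sk,\Pi'_{L-l})=\int_{z\in\mathbb W,\,z_1=0}\mathbb E_z\big[\hat k(z,X_s^+-H\mathbf 1);\tau>s\big]\,dz.\tag{4.6}$$
Since $z^+-z^-$ is the vector of gaps of $z$,
$$\Gamma_L(z^--X_s^++H\mathbf 1)\le C\delta^{N-1}(1+\delta|z|)^{-q}(1+\delta X_s^*)^q .$$
Also $\int r(z)^{-q}\delta^{N-1}(1+\delta|z|)^{-q}dz\le C/L$. Hence, by (2.6), for $s\le L$,
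$$|k(z,y)|\le r(z)^{-q}\Gamma_L(z-y)\quad\Longrightarrow\quad|\mathcal I(p_sk,\Pi'_{L-l})|\le CL^{-1}(1+s)^{-3/2}.\tag{4.7}$$

**The double sum in (4.2).** Put $t=l-s-s'$ and $k=Z_tp_{s'}$. If $t\ge l/4$, the hypothesis of (4.7) holds with an extra factor $CL^{-3}$. These terms total $O(L^{-3})$.

If $t<l/4$, both $s$ and $s'$ are of order $L$, and by (4.5) the extra factor is $Ct^{-3}L^{-3/2}$. There are at most $t$ pairs $(s,s')$ for each $t$, so these terms total $O(L^{-4})$.

**The single sums.** Here $t=l-1-s$ is of order $L$. For every weight,
$$|\hat R_t(z,x')|\le Cr(z)^{-q}L^{-3/2}\omega(x')\Gamma_L(z^--x').\tag{4.8}$$
This follows from (4.4), with the weight supplied by $R_t$ if $\vartheta=1$ and by $\Pi'_{L-l}$ otherwise. Split (4.6) according to the index $i$ that minimises $r_i(z)$.

If $i\ge2$, all three walks $i,i+1,i+2$ occur in $X_s^+$. We use the cubic weight, and (2.6) with $a=3$ bounds the contribution by $CL^{-4}$.

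If $i=1$, only two of them occur. We use the linear weight, and (2.6) with $a=1$ gives $CL^{-3}/(1+s)$. Altogether,
$$|\mathcal I(p_sR_{l-1-s},\Pi'_{L-l})|\le CL^{-3}/(1+s).\tag{4.9}$$

**The last term in (4.1).** It vanishes if $\vartheta=1$ or $N=3$. Otherwise apply (4.2) to $N-1$ walks. The analogue of (4.6) is
$$\mathcal I(p_l,p_s'k')=\int_{z\in\mathbb W',\,z_1=0}\mathbb E_z[\check k(z,X_s);\tau>s]\,dz,$$
$$\check k(z,y')=\iint k'(z,x^+-H\mathbf 1)\,p_l(x,(y',y_N))\,dx\,dy_N.$$
If $|k'(z,x')|\le r(z)^{-q}\Gamma_L(z-x')$, then (4.5) gives
$$|\check k(z,y')|\le Cr(z)^{-q}\min\{1,(\delta r(y'))^3\}\,\delta^{N-2}(1+\delta|z|)^{-q}(1+\delta|y'-z|)^q .$$
The preceding estimates therefore apply, and the cubic weight is now available for every $i$. So this term is $O(L^{-3})$.

### 4.3 Derivation of (2.2)

Regard $\Delta$, $\Psi$ and $\chi$ as functions of the first three coordinates. We first show that, when $(u_1,u_2)$ is fixed and all other gaps tend to infinity,
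$$m\Delta\to\Psi,\qquad d\Delta\to\chi.\tag{4.10}$$
In this limit only $I=\emptyset,\{1\},\{2\}$ and the permutations of $\{1,2,3\}$ survive. So $m\Delta$ is obtained by substituting $k=-\mathrm i\nabla$ in the multipliers of (3.1) and (3.2), and applying them to the polynomial $\Delta$.

The factor $e^{-|k|^2/4}\prod_{b\ge4}\prod_{a<b}e^{\mathrm i\theta(k_{ab})}$ is symmetric in $k_1,k_2,k_3$ and equals one at zero. It leaves $\Delta$ unchanged, because there is no non-zero antisymmetric polynomial of lower degree. The derivatives corresponding to $k_{12},k_{23},k_{13}$ are
$$\partial_u-\tfrac12\partial_v,\qquad\partial_v-\tfrac12\partial_u,\qquad\tfrac12(\partial_u+\partial_v).$$
Their cubes map $\Delta$ to $-\frac32,-\frac32,\frac32$. By Lemma 1(iv), the term $I=\emptyset$ gives $P$.

For $I=\{1\}$, the two remaining phases turn $\Delta=u(w^2-u^2/4)$ into $u(\tilde w^2-u^2/4)$. We then apply $b_1\partial_u-b_3\partial_u^3$, with derivatives taken at $u=0$ for fixed $w$, and obtain $B$. Likewise $I=\{2\}$ gives $B^\circ$. Finally $K_1\Delta\to\Delta$, since $\Delta$ is harmonic and antisymmetric. This proves (4.10).

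Next put
$$\hat K(z,x')=\int K_\vartheta(z,y)K'_{1-\vartheta}(y^-,x')\,dy=\Delta(z)\,u_1(x')\,D(z,x').$$
By Harish-Chandra's formula [8], $K_t(x,y)$ is the product of the Vandermonde determinants of $x$ and $y$ and a smooth positive function. Hence $D$ extends continuously to the points $(\bar z,\bar z^+-h\mathbf 1)$ with $0=\bar z_1=\bar z_2=\bar z_3<\bar z_4<\cdots$, and is positive there. The division used for (4.3) supplies an integrable majorant.

The density $f_T(a,b)$ is the integral of $\hat K(z,z^+-h\mathbf 1)$ over $z=(0,a,a+b,z_4,\dots,z_N)$. Therefore
$$C_T(h)=\frac14\int D(\bar z,\bar z^+-h\mathbf 1)\,d\bar z_4\cdots d\bar z_N\in(0,\infty),\tag{4.11}$$
with no integration if $N=3$. For $T=2$, expansion of the determinant gives $\frac12\varphi^2(h)\int_{-h}^\infty(y+h)^2\varphi(y)\,dy$, which is (2.1).

Let $s\to\infty$ with $s/L\to0$, and put $t=l-1-s$. In (4.6), fix $(u,v)=(u_1(z),u_2(z))$ and $\bar z_j=\delta z_j$ for $j\ge4$. By (2.6) and (4.8), we may restrict the expectation to $X_s^*\le(sL)^{1/4}$. On this event $\delta X_s\to\bar z$, and $\tau$ may be replaced by $\tau_1$.

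Rescale the Brownian kernels in $\hat R_t$ and factor out $\Delta$ and $u_1$. The kernels $d,m,m'$ decay rapidly, so the remaining continuous factors may be replaced by their limits. Moreover, $m$ and $m'$ have total mass tending to one as all gaps grow. Using (4.10), we obtain for $x'=X_s^+-H\mathbf 1$
$$\hat R_t(z,x')=\delta^{N+3}\Big\{\big[\chi(u,v)\,D(\bar z,\bar z^+-h\mathbf 1)+o(1)\big]u_2(X_s)+O(1)\Big\}.$$
The term $O(1)$ is negligible because $s\Pr_z(\tau_1>s)\to0$. The regions with $i\ge2$ contribute $O(L^{-4})$, and the bounds of Section 4.2 justify dominated convergence in the region $i=1$. Since $dz=2\delta^{3-N}du\,dv\,d\bar z$, formulas (2.7) and (4.11) give
$$sL^3\,\mathcal I(p_sR_{l-1-s},\Pi'_{L-l})\to\frac{6\sqrt3}{\pi}\,\mathcal E\,C_T(h).$$

Sum this over $\log L\le s\le L/\log L$. By (4.9), the other values of $s$ contribute $O(L^{-3}\log\log L)$. By (2.5), the two single sums in (4.2) have the same asymptotics. So (4.1) equals $-(\kappa C_T(h)+o(1))L^{-3}\log L$. Together with Lemmas 3 and 5, this proves Theorem 1(ii). It also shows that Approximation 1 attains the bound of Corollary 1. ∎

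## Appendices

### Appendix A: Proof of Lemma 1

Let $\Lambda(x)=\log[x/(1-e^{-x})]$, an increasing function. For $\operatorname{Re}s>0$ put
$$A(s,k)=\exp\Big\{\frac s\pi\int_0^\infty\frac{\Lambda((y^2-k^2)/2)}{s^2+y^2}\,dy\Big\}.$$
This extends analytically across the imaginary axis, with $A(s,k)A(-s,k)=\exp\Lambda(-(s^2+k^2)/2)$. Define $\theta$ by $\log A(\mathrm ik,k)=\mathrm i\theta(k)$, and define $\psi_k$ by its Laplace transform
$$\hat\psi_k(s)=kA(s,k)/(s^2+k^2).\tag{A.1}$$
The poles give the sine. The transform $\hat b$ of the remainder is $k$ times the second divided difference of $A(\cdot,k)$ at $s,\mathrm ik,-\mathrm ik$.

(i) In this paragraph, implied constants are polynomial in $k$, and estimates include all derivatives. The function $\Lambda((y^2-k^2)/2)-\log((1+y^2)/2)$ is $O((1+y^2)^{-1})$. Its values are also bounded above by an absolute constant. Its Hilbert transform is $O((1+|y|)^{-1})$, so $A(\mathrm iy,k)=(1+\mathrm iy)/\sqrt2+O(1)$. It follows that
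$$\hat b(\mathrm iy,k)=c(k)/(1+\mathrm iy)+O((1+y^2)^{-1}),\qquad c(k)=O(1).$$
Fourier inversion gives (i).

(ii) Extend $\psi_k$ by zero and put $g(\cdot,k)=e^{k^2/2}\varphi*\psi_k-\psi_k$. Its two-sided Laplace transform is $k/(2A(-s,k))$, which lies in the Hardy space of the left half-plane. So $g$ vanishes on $(0,\infty)$, which is (ii). We also record that
$$\int_{-\infty}^0e^{su}g(u,k)\,du=\frac{k}{2A(s,k)}.\tag{A.2}$$

(iii) For $z=e^{-c^2/2}$ with $c>0$, expanding the logarithm in $\Lambda$ gives
$$\log\frac{\sqrt2A(s,\mathrm ic)}{s+c}=\sum_{n\ge1}\frac{z^n}ne^{ns^2/2}\Phi(-s\sqrt n).\tag{A.3}$$
Let $G_+$ be the self-adjoint operator in (ii); its spectrum lies in $[0,1]$. By (A.3), Spitzer's identity [14] reads
$$\big\langle e^{-su},(1-zG_+)^{-1}e^{-s'u}\big\rangle=\frac{2A(s,\mathrm ic)A(s',\mathrm ic)}{(s+s')(s+c)(s'+c)},\qquad s,s'>0 .$$
The right side is bounded near $z=1$. Its continuation to $z=e^{k^2/2}+\mathrm i0$ has imaginary part $2\hat\psi_k(s)\hat\psi_k(s')/k$. Stieltjes inversion gives the spectral measure $\frac2\pi\hat\psi_k(s)\hat\psi_k(s')\,dk$, and hence (iii).

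(iv) Take the odd part of (A.3) in $s$ and, as in [2], use
$$\sum_nn^{j-1/2}e^{-nx}=\Gamma(j+\tfrac12)x^{-j-1/2}+\sum_i\zeta(\tfrac12-j-i)\frac{(-x)^i}{i!}.$$
The singular terms cancel. The even part of $\log A$ is $\frac12\Lambda(-(s^2+k^2)/2)$. Thus
$$\log A=\sum_{i,j\ge0}\rho_{i+j}\frac{s^{2j+1}(k^2/2)^i}{(2j+1)!!\,i!}-\frac{s^2+k^2}8-\frac{(s^2+k^2)^2}{192}+O\big((s^2+k^2)^4\big).\tag{A.4}$$
Setting $s=\mathrm ik$ gives (iv). ∎

### Appendix B: Proof of Lemma 2

Observe the three walks only at multiples of $n=\lceil r_i(z)^2\rceil$, and divide them by $\sqrt n$. This gives standard normal walks with initial gaps at most one. By monotonicity in the gaps,
$$\Pr\nolimits_z(\tau_i>s)\le\Pr\nolimits_{(0,1,2)}(\tau_1>\lfloor s/n\rfloor),$$
which yields (2.6) for $a=0$.

For $a>3$, the maximal displacement during $[2^j,2^{j+1}]$ is independent of $\{\tau_i>2^j\}$. On this event it has $L^a$-norm at most $Cr_i(z)^{3/a}2^{j(a-3)/(2a)}$. Summing over $2^j\le s$ gives (2.6). Hölder's inequality covers $0<a\le3$.

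By (2.6), the weak convergence quoted in Section 2.4 holds with all moments. Applying it to $v$ and to $\Delta$, we find that the limit in (2.7) is $V\cdot\mathbb E[v\Delta;W]/\mathbb E[\Delta^2;W]$, where the expectations are over one step from the origin. In polar coordinates they equal $3\sqrt3/(16\pi)$ and $1/4$. ∎

### Appendix C: Proof of Lemma 3

Integrals are with respect to $du\,dv=du\,dw$. The steps of $u$ and $w$ are independent, with standard deviations $1$ and $\gamma=\sqrt3/2$. Put
$$Q=\{v<0<u\},\qquad\Sigma=\{v<0<w\},\qquad Q_0=Q\setminus\Sigma=\{w<0<u\},$$
ignoring boundaries. Write $[f;E,F]=\int_Ef^2\,G1_F$ and $U=u+\rho$.

**Step 1: a variational inequality.** Let $\beta=1_{u>0}B-1_{u<0}P$, and expand $g(u,k)=kg_1(u)+k^3g_3(u)+\cdots$. The coefficients of $k$ and $k^3$ in $\sin(ku+\theta(k))$ are $U$ and $(\rho_1-U^3)/6$, while $P=\tilde w^2U+(\rho_1-U^3)/4$. Comparing coefficients in the definition of $g$ gives
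$$GP=P,\qquad G\beta=\beta+\tilde w^2g_1+\tfrac32g_3.\tag{C.1}$$
The same calculation with a truncated $w$-step gives, for $u>0$,
$$G(1_{w>0}\beta)=B\,G1_{w>0}+j(w)b_1,\qquad j(w)=(w+3\rho)\,\gamma\,\varphi(w/\gamma).\tag{C.2}$$

We have $1_W\Psi=P+\beta+\beta^\circ-Y$, where $Y=1_QB+1_{-Q}B^\circ-1_{-W}P$. By (C.1), $\chi=GY$ on $W$. This decays rapidly by Lemma 1(i).

Since $\Psi-\Delta$ grows at most quadratically, Lemma 2 gives $G_W^s\Psi\to V$, with a polynomial majorant. Therefore
$$\mathcal E=\langle1_W\Psi,GY\rangle-\sum_{s\ge0}\langle\chi,G_W^s\chi\rangle .$$
For $0<z<1$ let $f=(1-zG_W)^{-1}\chi$. Since $|\langle f,G_Wf\rangle|\le[f;W,W]$, we have $\langle\chi,f\rangle\ge[f;W,W^c]$. The Cauchy–Schwarz inequality gives $\langle\chi,f\rangle^2\le[f;W,W^c]\,[Y;W^c,W]$. Hence $\langle\chi,f\rangle\le[Y;W^c,W]$. Letting $z\uparrow1$, we obtain
$$\mathcal E\ge\langle1_W\Psi,GY\rangle-2[B;Q,W]-[P;-W,W].\tag{C.3}$$
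The unknown function $V$ no longer appears.

**Step 2: reduction to explicit integrals.** Define
$$I_1=2\langle1_QB,G(1_{v>0}(P+B^\circ))\rangle,\qquad I_2=\langle1_{-W}P,G(1_WP)\rangle,$$
$$I_3=[P;-W,W],\qquad I_4=\int_{-\Sigma}P^2\,\Phi(u).$$
We have the identity
$$1_W\Psi=1_{v>0}(P+B^\circ)+1_{w>0}\beta-1_{-\Sigma}P-1_\Sigma B-1_{-Q}B^\circ .$$
Together with (C.2) and the symmetry between $u$ and $v$, it gives
$$\begin{aligned}\langle1_W\Psi,GY\rangle={}&I_1-I_2+2[B;Q,\{w>0\}]+2\int_Qjb_1B\\&-2\langle1_QB,G(1_{-\Sigma}P+1_\Sigma B+1_{-Q}B^\circ)\rangle-2\langle1_WB,G(1_{-W}P)\rangle .\end{aligned}$$
Bound the terms in the second line by
$$2|\langle1_Ef,G(1_Ff')\rangle|\le\lambda[f;E,F]+\lambda^{-1}[f';F,E].$$
Take $\lambda=6$ for $(E,F)=(Q,-\Sigma)$ and $\lambda=2$ for $(Q_0,\Sigma)$. Take $\lambda=1$ for $(\Sigma,\Sigma)$, $(Q,-Q)$ and $(W,-W)$.

Since $1_{w>0}=1_W+1_\Sigma+1_{-Q}-1_{-\Sigma}$, most terms in $B^2$ cancel. Also $G1_Q\le\Phi(u)$. So (C.3) gives
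$$\begin{aligned}\mathcal E\ge{}&I_1-I_2-2I_3-\tfrac16I_4-[B;W,-W]-8[B;Q_0,-\Sigma]\\&+2\int_{Q_0}jb_1B+\int_\Sigma\Big(2jb_1B-B^2\,G\big(8\cdot1_{-\Sigma}+\tfrac121_{Q_0}\big)\Big).\end{aligned}\tag{C.4}$$

**Step 3: the remaining terms in $B$.** For $k^2\ne k'^2$, Lemma 1(ii) and the symmetry of the kernel imply that the Abel integral of $\psi_k\psi_{k'}$ is zero. Write $s_k=\sin(kU+\tilde\theta)$ with $\tilde\theta=\theta(k)-\rho k$, and let $\tilde\theta'$ be the corresponding value at $k'$. Then
$$\int_0^\infty(\psi_k\psi_{k'}-s_ks_{k'})\,du=\int_0^\rho s_ks_{k'}\,dU+\frac{\sin(\tilde\theta-\tilde\theta')}{2(k-k')}-\frac{\sin(\tilde\theta+\tilde\theta')}{2(k+k')}.\tag{C.5}$$
By (A.1) and (A.4), with integrals in $u$ over $(0,\infty)$,
$$\int e^{-sU}b_1du=\int_0^\rho e^{-sU}U\,dU-\frac18+\frac{\rho_1s}3+\frac{s^2}{384}+\Big(\frac{\rho_2}{15}-\frac{\rho_1}{24}\Big)s^3+\Big(\frac{\rho_1^2}{18}+\frac1{3072}\Big)s^4+\cdots,$$
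$$\begin{aligned}\int e^{-sU}b_3du={}&\int_0^\rho e^{-sU}\frac{\rho_1-U^3}6\,dU+\frac1{384}+\Big(\frac{\rho_2}{10}-\frac{\rho_1}{16}\Big)s\\&+\Big(\frac{\rho_1^2}9+\frac1{1536}\Big)s^2+\Big(\frac{\rho_3}{42}-\frac{\rho_2}{48}+\frac{5\rho_1}{2304}\Big)s^3+\cdots .\end{aligned}$$
With these moments, the coefficients of $kk'$ and $k^3k'^3$ in (C.5) give the $L^2$-norms
$$\|b_1\|^2=\tfrac56\rho_1-\tfrac13\rho^3\approx0.003197,$$
$$\|b_3\|^2=\frac{\rho_2}{24}-\frac{\rho_1}{192}-\frac{5\rho_3}{112}-\frac1{36}\int_0^\rho(\rho_1-U^3)^2dU\approx0.0000744 .$$
By Minkowski's inequality, $\int_0^\infty B^2du\le0.0032\,(w^2+3\rho w+1)^2$ for each fixed $w$.

For fixed $w$, both $G1_{-W}$ and $G1_{-\Sigma}$ decrease in $u\ge0$. Hence $[B;W,-W]\le0.0032\,I_5$ and $[B;Q_0,-\Sigma]\le0.0032\,I_6$, where
$$I_5=\int_0^\infty(w^2+3\rho w+1)^2\,G1_{-W}\big|_{u=0}\,dw,\qquad I_6=\int_{-\infty}^0(w^2+3\rho w+1)^2\,G1_{-\Sigma}\big|_{u=0}\,dw .$$

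The integral over $Q_0$ in (C.4) is positive. Indeed, $\int_{-\infty}^0j\tilde w^2dw>0.105$ and $0<\int_{-\infty}^0j\,dw<0.397$, while $0.105\|b_1\|>0.397\cdot\frac32\|b_3\|$.

Now consider $\Sigma$. In the coordinates $(w/\gamma,u)$, the half-plane $\{w<0\}$ consists of six sectors of angle $\pi/6$. Among these, $-\Sigma$ is the farthest in angle from any point of $\Sigma$, so it receives the least mass. With $x=w/\gamma$, on $\Sigma$ we therefore have
$$G\big(8\cdot1_{-\Sigma}+\tfrac121_{Q_0}\big)\le\tfrac{11}6\Phi(-x)\le\tfrac{11}6\varphi(x)\frac{x+2}{(x+1)^2}\le\tfrac{11}6\cdot3\rho^2\frac j{\tilde w^2}\le1.87\frac j{\tilde w^2}.$$
The middle bound on $\Phi(-x)$ follows by differentiating the difference. As $\tilde w^2b_1=B-\frac32b_3$, the last integrand in (C.4) is at least
$$\frac j{\tilde w^2}\big(0.13B^2-3b_3B\big)\ge-17.31\,\frac j{\tilde w^2}\,b_3^2 .$$
Since $\int_0^\infty j\tilde w^{-2}dw\le1/(2\rho)$, its integral exceeds $-0.00112$. Thus
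$$\mathcal E\ge I_1-I_2-2I_3-\tfrac16I_4-0.0032\,(I_5+8I_6)-0.00112.\tag{C.6}$$

**Step 4: evaluation.** All six integrals have closed forms.

Put $\eta=v+\rho$. By (C.1), the function $G(1_{v>0}(P+B^\circ))$ equals $(U+\eta/2)^2g_1(v)+\frac32g_3(v)$ for $v<0$. By (A.2) and (A.4), the moments in $\eta$ of $2g_1$ are $1,0,\frac14,-2\rho_1,\frac5{16}$, and those of $2g_3$ are $\frac18,-\frac12\rho_1,\frac5{96}$. Since $\tilde w=\eta+U/2$,
$$I_1=\int b_1\Big(\frac{U^4}4+\frac{9U^2}{16}-\frac{13\rho_1U}4+\frac5{32}\Big)du+\frac32\int b_3\Big(U^2+\frac14\Big)du .$$
By Step 3, the moments of $b_1$ in $U$ of orders $0,1,2,4$ are $0.044710$, $0.038270$, $0.034010$, $0.023501$. Those of $b_3$ of orders $0,2$ are $0.005857$, $0.002655$. Hence $I_1>0.02785$.

For the other integrals let $e_i=\int_0^\infty x^i\varphi(x)\,dx/i!$ and $n_{ij}=\mathbb E[u^iv^j;W]/(i!\,j!)$, the expectation being over one step from the origin. Gaussian integration by parts gives
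$$i\,n_{ij}=n_{i-2,j}-\tfrac12n_{i-1,j-1},\qquad n_{ij}=n_{ji},\quad n_{00}=\tfrac16,\quad n_{i,-1}=\varphi(0)\gamma^ie_i .$$
Convolving $1_WP$ with $1_WP(-\,\cdot)$ yields
$$I_2=(2\rho^3+\tfrac14\rho_1)^2n_{11}+2(\rho\rho_1-\rho^4)(n_{31}+n_{22})+8\rho^2(n_{51}+n_{42})-8(n_{53}+n_{44}).$$
The integrals $I_3,\dots,I_6$ are evaluated monomial by monomial, using respectively
$$\int_{-W}|u|^i|v|^j\,G1_W=i!\,j!\,n_{i+1,j+1},\qquad\int_{-\Sigma}|u|^iv^j\,\Phi(u)=\frac{(i+j+1)!\,e_{i+j+2}}{2^{j+1}(j+1)},$$
$$\int_0^\infty w^j\,G1_{-W}\big|_{u=0}dw=j!\,n_{0,j+1},\qquad\int_{-\infty}^0|w|^j\,G1_{-\Sigma}\big|_{u=0}dw=j!\Big[\Big(1-\frac{\gamma^{j+1}}2\Big)e_{j+1}-n_{0,j+1}\Big].$$

**Table 1.** Rounded contributions to the integrals, in increasing order of degree.

| Integral | Contributions | Upper bound for the sum |
|---|---|---|
| $I_2$ | 0.00944, −0.00279, 0.00723, −0.00266 | 0.01123 |
| $I_3$ | 0.00944, −0.04227, 0.10440, −0.16422, 0.16513, −0.09878, 0.02787 | 0.00158 |
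| $I_4$ | 0.02166, −0.08454, 0.12098, −0.00700, −0.09016, −0.03652, 0.10938 | 0.0339 |
| $I_5$ | 0.0997, 0.1708, 0.2101, 0.1659, 0.0661 | 0.713 |
| $I_6$ | 0.1265, −0.3753, 0.6977, −0.7762, 0.4168 | 0.09 |

Substituting these bounds into (C.6) gives $\mathcal E>0.002$. ∎
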